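# When Weisfeiler-Lehman meets Merge Graphs: Exact and Host-Local Contextual Fingerprints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph kernels for network monitoring describe a host by Weisfeiler-Lehman colors of node pairs in a graph that merges the activity of all hosts. There are quadratically many such pairs, so the *Nadege* framework of Lesfari and Giroire samples them. Its main theorem gives additive error $\varepsilon$ at one fixed round, from a sample that grows with the numbers of colors and hosts.**

**We prove that the color of a pair can be computed from the at most two hosts it touches, even when its neighborhood is the whole network. This gives the fingerprints exactly and deterministically, in time linear in the number of hosts. It also gives a stronger sampling theorem: with probability $\nu$, a single sample of $\mathcal O(\varepsilon^{-2}\log\frac{2}{1-\nu})$ nodes serves all hosts and all rounds, and each host incurs error at most $\varepsilon$ times its share of the nodes. This sample size is optimal. Under the $k$-cycle hypothesis, the exponent of our running time is optimal too, even among algorithms allowed a constant error.**

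## I. Introduction

Coordinated attacks are easier to detect when a host is described together with the other hosts of its time window. *Nadege* [7] does this by joining a set $\mathcal S$ of activity graphs through a common source and sink. It refines a coloring of the node pairs for $\theta$ rounds, and records for each host $g$ and round $r$ a normalized color histogram $\psi_r(g)$, the *contextual fingerprint*.

To avoid coloring all pairs, Theorem 2 of [7] estimates these histograms. It states that, for a fixed round $r$, a sample of

$$\frac{8|\Sigma_\theta|}{\varepsilon^2}\log\frac{4|\mathcal S||\Sigma_\theta|}{1-\nu}\ \text{ pairs gives }\ \max_{g\in\mathcal S}\|\psi_r(g)-\widetilde\psi_r(g)\|_F\le\varepsilon \tag{1}$$

with probability $\nu$, where $|\Sigma_\theta|$ bounds the number of colors.

Standard concentration inequalities remove $|\Sigma_\theta|$ from (1), but two larger problems remain.

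The first is *accuracy*. A host with $n_g$ of the $n$ nodes has $\|\psi_r(g)\|_F\le 2n_g/n$. In a network of many comparable hosts, the zero matrix therefore already satisfies (1).

The second is *time*. A sampled pair is colored by running the refinement on its neighborhood. With the five layers used in [7], the merge graph has diameter at most six, so for three or more rounds this neighborhood is the entire graph.

We resolve both problems, with four results.

- **Locality (Theorem 1).** The global coloring is equivalent, round by round, to one in which each host is processed alone.
- **Exact computation (Theorem 2).** We achieve $\varepsilon=0$ and $\nu=1$ in time $\mathcal O(\theta\sum_g T_g)$, where $T_g=\mathcal O(n_g^3)$ depends only on $g$.
- **Sampling (Theorem 3).** With $\mathcal O(\varepsilon^{-2}\log\frac2{1-\nu})$ sampled nodes, the conclusion of (1) is strengthened to
$$\sum_{g\in\mathcal S}\ \sup_{r\ge0}\ \|\psi_r(g)-\widetilde\psi_r(g)\|_F\le\varepsilon .$$
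Estimating the fingerprint of $g$ requires reading only $g$ and the sampled hosts.
- **Optimality (Proposition 2 and Theorem 4).** We give a matching lower bound on the sample size and a conditional one on the time.

Section II discusses earlier work. Section III states the algorithms and their guarantees, Section IV gives the lower bounds, and Section V concludes. The proofs are in Section VI.

## II. Related work

**Weisfeiler-Lehman kernels.** The subtree kernel is due to Shervashidze et al. [14], whose relabeling by radix sort we reuse. Local refinement of tuples is studied in [11]. For pairs, a round costs $\mathcal O(nm)$ on a connected graph with $m$ edges (see also [17]). Restricting the set of tuples, as in [10], lowers the cost but changes the coloring. We keep the coloring unchanged.

**Approximation by sampling.** The closest works are [7] and that of Morris, Kersting and Mutzel [9]. The latter samples tuples and colors each inside its neighborhood, which takes constant time on graphs of bounded degree. Merge graphs fall outside this class, because the source and the sink have degree at least $|\mathcal S|$. Dimension-free bounds for a single histogram follow from [8], [13]; see also [16]. They concern only the number of samples. Our treatment of all rounds at once adapts the reverse-martingale argument for the quadratic variation of Brownian motion along nested partitions [5].

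**Composition and hardness.** Describing a disjoint union through its parts is the idea behind the Feferman–Vaught theorem [6] and direct sums of cellular algebras [15]. Here the parts are connected, and we need an equivalence at every finite round, since a finer coloring would give a different kernel. Our hardness proof uses a twisted double cover in the spirit of Cai, Fürer and Immerman [3]. The unconditional bounds of [12] concern equivalence in sufficiently large dimension and do not apply to pairs.

TABLE I: Main symbols.

| Symbol | Meaning |
|---|---|
| $n$, $n_g$ | Number of nodes of the merge graph, of host $g$ |
| $L_i$ | Layer $i$ of the merge graph |
| $B(u)$, $P(u)$ | Ball of radius $\rho$ around $u$, and its private part |
| $C_r$, $D_r$ | Global and host-local pair colors |
| $a_r^j(u)$ | Signature of $u$ towards layer $j$ |
| $T_g$, $T$ | Cost of one round for host $g$, for all hosts |

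## III. Framework description

### A. Preliminaries and Notation

Fix a constant $f\ge2$; in [7], $f=4$. An *activity graph* $g=(V_g,E_g)$ has layers $0,\dots,f$ and is a union of *flows*, which are paths visiting these layers in order.

The *merge graph* is the disjoint union of the graphs of $\mathcal S$, together with two *hubs*: a source adjacent to all of layer $0$, and a sink adjacent to all of layer $f$. Its layers are $L_{-1},\dots,L_{f+1}$, where the first and last each consist of one hub. We write $d$ for distance in this graph. Every node has a label $\ell(u)$, which determines its layer and is otherwise arbitrary. A pair is *internal* if both ends lie in one $V_g$, and *external* otherwise.

For an integer $\rho\ge1$, let $B(u)=\{w:d(u,w)\le\rho\}$. Ordered pairs start with their isomorphism type, $C_0(u,v)=(\ell(u),\ell(v),\min\{d(u,v),2\})$, and are refined by

$$C_{r+1}(u,v)=\Big(C_r(u,v),\ \{\!\{C_r(w,v):w\in B(u)\}\!\},\ \{\!\{C_r(u,w):w\in B(v)\}\!\}\Big). \tag{2}$$

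Including the center in the ball does not affect the partition into colors.

The fingerprint $\psi_r(g)$ has one column per color and two rows. The row $\psi_r^{in}(g)$ counts the pairs with both ends in $V_g$, and $\psi_r^{out}(g)$ counts those with exactly one end in $V_g$. Counts are divided by the number $n^2$ of pairs.

The choice $\rho=1$ is the local rule of [11]. The centrality rule of [7] is $\rho=2$. Indeed, it uses radius two whenever the normalized Perron coordinate of a node is below $1/2$. That coordinate is proportional to the square root of the weighted degree $d_v$, and we always have
$$\textstyle\sum_{w\ne v}\sqrt{d_w}>\big(\sum_{w\ne v}d_w\big)^{1/2}\ge\sqrt{d_v}.$$

**Conventions.** The definitions above settle some details left informal in [7]. Hosts are disjoint, as its Algorithm 3 presupposes. Layers are part of the labels, and hubs use the same radius as other nodes. Pairs are ordered, with one multiset per coordinate as in standard 2-WL. In its Eq. (4), we read the second $\mathcal N_v^*$ as $\mathcal N_u^*$.

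### B. Layer Structure

For layers $i$ and $j$, put
$$\lambda(i,j)=\min\{i+j+2,\ 2f+2-i-j\}\ \ge\ |i-j| .$$
Write $i\sim j$ if $\lambda(i,j)\le\rho$. For $u\in L_i$, the *private part* of its ball is $P(u)=B(u)\setminus\bigcup_{k\sim i}L_k$.

**Proposition 1.** *Let $u\in L_i$.*

1. *$B(u)$ is the disjoint union of $P(u)$ and the layers $L_k$ with $k\sim i$.*
2. *If $u\in V_g$, then $P(u)\subseteq V_g$ and $P(u)$ depends only on $g$. If $u$ is a hub, then $P(u)=\emptyset$.*
3. *$P(u)$ meets $L_k$ if and only if $|k-i|\le\rho$ and $k\not\sim i$.*

### C. Host Signatures

The whole layers in item 1 are what makes (2) global. We replace them by information kept inside a host.

**Definition 1.** *(Signatures and local colors):* Each node $u$ has a signature $a_r^j(u)$ for every layer $j$. Signatures with different $j$ are regarded as distinct. For $u\in L_i$ and $v\in L_j$, set
$$E_r(u,v)=\big(a_r^j(u),a_r^i(v)\big),\qquad D_r(u,v)=\big(E_r(u,v),b_r(u,v)\big).$$
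The color $D_r(u,v)$ is *free* if $b_r(u,v)=\bot$, and *coupled* otherwise.

Initially $a_0^j(u)=\ell(u)$. We set $b_0(u,v)=d(u,v)$ for internal pairs at distance at most one, and $b_0(u,v)=\bot$ for all other pairs. Given round $r$, define
$$R_r(u,v)=\Big(D_r(u,v),\ \{\!\{D_r(w,v):w\in P(u)\}\!\},\ \{\!\{D_r(u,w):w\in P(v)\}\!\}\Big),$$
$$\tau_r^k(u)=\{\!\{D_r(u,w):w\in L_k,\ D_r(u,w)\text{ is coupled}\}\!\}.$$
The next signatures are
$$a_{r+1}^j(u)=\Big(\big(a_r^k(u)\big)_{|k-j|\le\rho},\ \{\!\{a_r^j(w):w\in P(u)\}\!\},\ \big(\tau_r^k(u)\big)_{k\sim j}\Big). \tag{3}$$
Finally, $b_{r+1}(u,v)=R_r(u,v)$ if some color occurring in $R_r(u,v)$ is coupled, and $b_{r+1}(u,v)=\bot$ otherwise.

**Theorem 1.** *For every $r\ge0$ and all pairs $p,p'$,*
$$C_r(p)=C_r(p')\iff D_r(p)=D_r(p').$$
*External pairs always have free colors. The signatures of the nodes of $g$, and the colors $D_r$ of its internal pairs, depend only on $g$.*

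The reason is a cancellation. Two nodes with equal signatures have the same values $E_r$ against any layer. Their color histograms over that layer can thus differ only through coupled pairs, and these lie inside their own hosts.

### D. Exact Contextual Fingerprint

Let $e_a$ be the unit vector indexed by a signature $a$. For a given round $r$, define
$$x_g^{ij}=\sum_{u\in L_i\cap V_g}e_{a_r^j(u)},\qquad X^{ij}=\sum_{u\in L_i}e_{a_r^j(u)} .$$
By Theorem 1, the color of an external pair is identified by its two signatures. Hence
$$n^2\psi_r^{out}(g)=\bigoplus_{i,j}\Big[x_g^{ij}\otimes(X^{ji}-x_g^{ji})+(X^{ij}-x_g^{ij})\otimes x_g^{ji}\Big]. \tag{4}$$

The other hosts therefore enter only through the node histograms $X^{ij}$. We keep (4) in factored form. Written out, the fingerprints can have $\Omega(n^2)$ nonzero entries, for instance when all labels differ.

A *slice* of $g$ is a nonempty set $P(u)\cap L_k$ with $u\in V_g$. Let $m_g^*$ be $|E_g|$ plus the total size of the distinct slices, and put
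$$T_g=n_gm_g^*,\qquad T=\sum_{g\in\mathcal S}T_g .$$
We always have $T_g=\mathcal O(n_g^3)$. For $\rho=1$ we have $T_g=\mathcal O(n_g|E_g|)$.

**Algorithm 1** Exact Contextual Fingerprint

```
Input: activity graphs S, number of rounds θ
Compute the slices of each host
for r = 0, ..., θ do
    for g in S do
        Compute a_r on the nodes of g and D_r on its internal pairs
    Rename these values by integers, jointly over all hosts
    Store the in-rows, the vectors x_g^{ij} and X^{ij}, and ‖X^{ij}‖²
```

**Theorem 2.** *Algorithm 1 is deterministic and runs in time $\mathcal O(\theta T)$. For every $r\le\theta$, its output gives exactly:*

1. *the color of any pair, in time $\mathcal O(1)$;*
2. *any entry of $\psi_r(g)$, in time $\mathcal O(\log n_g)$;*
3. *$\langle\psi_r(g),\psi_r(h)\rangle$ and $\|\psi_r(g)-\psi_r(h)\|_F^2$, in time $\mathcal O(n_g^2+n_h^2)$.*

*At the price of a logarithmic factor, a host $g$ can also be inserted or deleted in time $\mathcal O(\theta T_g)$.*

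The kernel of [7] uses contextual fingerprints only through their distances, so item 3 supplies all it needs.

### E. Sampled Contextual Fingerprint

When only some hosts are queried, the network need not be read in full. Assume that $n$ is known and that uniformly random nodes can be drawn.

**Algorithm 2** Sampled Contextual Fingerprint

```
Draw N independent uniform nodes of the merge graph
Compute their signatures, each inside its own host
Estimate X^{ij} by n/N times the same histogram of the sample
Query g: process g alone, return its exact in-row,
         and return Eq. (4) with the estimates in place of X^{ij}
```

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $\nu\in(0,1)$ and*
$$N=\left\lceil\frac4{\varepsilon^2}\left(4+\sqrt{\log\frac{f+1}{1-\nu}}\right)^2\right\rceil .$$
*With probability at least $\nu$, Algorithm 2 satisfies*
$$\forall g\in\mathcal S,\ \forall r\ge0:\qquad\|\psi_r(g)-\widetilde\psi_r(g)\|_F\le\varepsilon\,\frac{n_g}{n}. \tag{5}$$
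*For $\theta$ rounds, up to a logarithmic factor, preprocessing takes time $\mathcal O(\theta N\max_hT_h)$ and a query $g$ takes time $\mathcal O(\theta T_g)$.*

For hosts of equal size, the error in (5) is at least $|\mathcal S|$ times smaller than in (1). The uniformity in $r$ comes from the following lemma.

**Lemma 1.** *Let $\mathcal P_0,\mathcal P_1,\dots$ be partitions of a finite probability space, each refining the previous one. Let $\pi_r$ be the vector of cell probabilities of $\mathcal P_r$, and let $\widehat\pi_r$ be the vector of cell frequencies in one sample of $N$ independent points. With probability at least $1-\delta$,*
$$\sup_r\|\widehat\pi_r-\pi_r\|_2\le\frac{4+\sqrt{\log(1/\delta)}}{\sqrt N}.$$

The lemma also strengthens (1) for the original estimator. This consequence does not depend on the particular rule (2).

**Corollary 1.** *For any sequence of successively finer pair colorings, the empirical fingerprints of $\big\lceil4\varepsilon^{-2}\big(4+\sqrt{\log(2/(1-\nu))}\big)^2\big\rceil$ uniform pairs have error at most $\varepsilon$ for all hosts and all rounds, with probability at least $\nu$.*

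## IV. Complexity evaluation

### A. Comparison

Table II compares the guarantees for hosts of bounded size, with $f=4$, $\rho=2$, and fixed $\theta\ge3$ and $\nu$.

TABLE II: Error and time.

| Method | Error per host | Time |
|---|---|---|
| Algorithm 2 of [7] | $0$ | $\Omega(\lvert\mathcal S\rvert^2)$ |
| Pair sampling with refinement on neighborhoods [7], [9] | $\varepsilon$ | $\Omega(\lvert\mathcal S\rvert^2)$ |
| Theorem 2 | $0$ | $\mathcal O(\lvert\mathcal S\rvert)$ |
| Theorem 3 | $\mathcal O(\varepsilon/\lvert\mathcal S\rvert)$ | $\widetilde{\mathcal O}(\varepsilon^{-2})$, then $\widetilde{\mathcal O}(1)$ per query |

### B. Lower Bounds

The sample size in Theorem 3 has the right order, and no sharper analysis of the estimator of [7] could reach it.

**Proposition 2.** *Let $\varepsilon$ and $1-\nu$ be sufficiently small, and let $|\mathcal S|$ be sufficiently large in terms of them. The following hold in the worst case.*

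1. *An algorithm that achieves (5) for one prescribed host with probability $\nu$, and reports the end labels of each color, must inspect $\Omega(\varepsilon^{-2}\log\frac1{1-\nu})$ hosts.*
2. *Empirical pair frequencies need at least $|\mathcal S|/2$ pairs to achieve (5).*

For the running time we use the *$k$-cycle hypothesis* [2]. It asserts that for every $\gamma>0$ there is a $k$ such that no randomized algorithm detects directed $k$-cycles in digraphs with $m$ arcs in time $\mathcal O(m^{2-\gamma})$. Call a digraph *$k$-layered* if its vertices are split into $U_1,\dots,U_k$ and each arc goes from some $U_i$ to $U_{i+1}$, with indices modulo $k$.

**Theorem 4.** *Let $f=4$ and $\rho\in\{1,2\}$, let $k\ge4$ be even, and put $\theta=k-1+4/\rho$. From a $k$-layered digraph with $m$ arcs one can build, in linear time, two labeled activity graphs $g_0,g_1$ with $T=\mathcal O(m^2)$ such that*
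$$\|\psi_\theta(g_0)-\psi_\theta(g_1)\|_F\ \begin{cases}\ge0.3&\text{if there is a directed $k$-cycle,}\\ \le0.04&\text{otherwise.}\end{cases}$$
*Hence, under the $k$-cycle hypothesis, there is no $\gamma>0$ such that, for every fixed $\theta$, this distance can be estimated within $0.1$ with probability $2/3$ in time $\mathcal O(T^{1-\gamma})$.*

The guarantee (1) with $\varepsilon=0.05$, the value used in the experiments of [7], yields such an estimate. So, under the hypothesis, approximation gives no polynomial saving over Theorem 2 in the worst case.

## V. Conclusion and Future Work

A contextual fingerprint splits into data computed inside its host and a constant number of network-wide node histograms. Computing these histograms gives exact fingerprints in time linear in the number of hosts. Sampling them gives an error proportional to each host's size, at all rounds at once.

The results are theoretical, and we have not measured running times on traffic traces. Theorems 1–3 use the conventions of Section III-A. We leave open their extension to hosts that share nodes and to the set-based refinement of [9].

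## VI. Appendix

### Proof of Proposition 1

Edges join consecutive layers, and every node of a host lies on a flow. So a node of $L_i$ is at distance $i+1$ from the source and $f+1-i$ from the sink. A shortest walk through a hub between a node of $L_i$ and a node of $L_k$ thus has length $\lambda(i,k)$. This proves item 1.

If $k\not\sim i$, a path of length at most $\rho$ from $u$ to $L_k$ contains no hub. This proves item 2. Finally, $d(u,L_k)=|k-i|$, which gives item 3. □

### Proof of Theorem 1

If $(u,v)$ is external, then so is every pair occurring in $R_r(u,v)$, by Proposition 1(2). By induction, external pairs have free colors. Therefore $\tau_r^k(u)$ involves only internal pairs of the host of $u$, and a second induction gives the last assertion of the theorem.

Note that $a_{r+1}^j(u)$ contains $a_r^j(u)$, so every signature determines the label and layer of its node.

Write $F\equiv G$ when two functions of pairs induce the same partition. We prove $C_r\equiv D_r$ by induction.

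For $r=0$, both functions record the two labels. If one end is a hub, the labels determine the distance and $b_0=\bot$. Otherwise, distance at most one forces the pair to be internal, so $b_0$ encodes $\min\{d,2\}$.

Assume $C_r\equiv D_r$, and let $u\in L_i$ and $v\in L_j$. Define
$$\mathrm{row}^k(u)=\{\!\{D_r(u,w):w\in L_k\}\!\},\qquad \mathrm{col}^k(v)=\{\!\{D_r(w,v):w\in L_k\}\!\}.$$

*Step 1: splitting by layers.* Colors record layers, so (2) and Proposition 1(1) give
$$C_{r+1}(u,v)\equiv\Big(R_r(u,v),\ (\mathrm{col}^k(v))_{k\sim i},\ (\mathrm{row}^k(u))_{k\sim j}\Big).$$
Rule (2) is symmetric in the two coordinates. Reversing pairs therefore permutes the classes of $C_r$, which are those of $D_r$. So $\mathrm{col}^k(v)=\mathrm{col}^k(v')$ if and only if $\mathrm{row}^k(v)=\mathrm{row}^k(v')$, and we may replace columns by rows.

*Step 2: cancellation.* We claim that
$$\mathrm{row}^k(u)=\mathrm{row}^k(u')\iff a_r^k(u)=a_r^k(u')\ \text{ and }\ \tau_r^k(u)=\tau_r^k(u').$$
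The row is nonempty, each of its elements displays $a_r^k(u)$, and its coupled elements form $\tau_r^k(u)$. This proves the forward direction.

Conversely, equal signatures put $u$ and $u'$ in the same layer and give $E_r(u,w)=E_r(u',w)$ for all $w\in L_k$. The two rows thus have the same multiset of $E_r$-parts. Their coupled elements agree by assumption. Subtracting these, the free elements have the same multiset of $E_r$-parts. A free color is determined by its $E_r$-part, so the rows are equal.

Steps 1 and 2 give $C_{r+1}\equiv Z$, where
$$Z(u,v)=\Big(R_r(u,v),\ (a_r^k(v),\tau_r^k(v))_{k\sim i},\ (a_r^k(u),\tau_r^k(u))_{k\sim j}\Big).$$

*Step 3: separating the two ends.* Let $\bar R_r$ be $R_r$ with each color replaced by its $E_r$-part. Let $\bar Z$ be $Z$ with $\bar R_r$ in place of $R_r$.

In the first multiset of $\bar R_r(u,v)$, a node $w\in P(u)\cap L_k$ contributes $(a_r^j(w),a_r^k(v))$, and $a_r^j(w)$ determines $k$. By Proposition 1(3), this multiset carries exactly the same information as
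$$\{\!\{a_r^j(w):w\in P(u)\}\!\}\quad\text{together with}\quad\big(a_r^k(v)\big)_{|k-i|\le\rho,\ k\not\sim i}.$$
The symmetric statement holds for the second multiset. Collecting the terms that concern $u$ and those that concern $v$, and comparing with (3), we find $\bar Z\equiv E_{r+1}$. Since $R_r$ determines $\bar R_r$, it follows that $Z\equiv(E_{r+1},R_r)$.

Both $(E_{r+1},R_r)$ and $D_{r+1}$ reveal whether $R_r$ contains a coupled color. If it does, they coincide. If it does not, $R_r$ is determined by $\bar R_r$, hence by $E_{r+1}$, while $D_{r+1}=(E_{r+1},\bot)$. Thus $C_{r+1}\equiv D_{r+1}$. □

### Proof of Theorem 2

A breadth-first search from each node of $g$ finds all sets $P(u)$ in time $\mathcal O(n_g|E_g|)$. Radix sort identifies equal slices in time $\mathcal O(n_g^2)$.

Suppose the values of round $r$ have integer names of size $\mathcal O(T)$. For each distinct slice $Q$ of $g$, each $v\in V_g$ and each layer $j$, form
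$$\{\!\{D_r(w,v):w\in Q\}\!\},\qquad\{\!\{D_r(v,w):w\in Q\}\!\},\qquad\{\!\{a_r^j(w):w\in Q\}\!\}.$$
Form also the multisets $\tau_r^k(u)$. The total length for $g$ is $\mathcal O(n_gm_g^*+n_g^2)=\mathcal O(T_g)$.

Radix sort, applied jointly to all hosts, sorts and names these multisets in time $\mathcal O(T)$. We flag those containing a coupled color. A multiset over $P(u)$ is equivalent to the tuple of its restrictions to the layers. So each $a_{r+1}^j(u)$ and each internal $D_{r+1}(u,v)$ is a tuple of $\mathcal O(1)$ names, and further radix sorts name these in time $\mathcal O(T)$.

Within the same time we store the in-rows and the $x_g^{ij}$ as sorted lists, the $X^{ij}$ as arrays, and the numbers $\|X^{ij}\|_2^2$.

Item 1 now follows from Theorem 1. Item 2 follows from (4) and binary search. For item 3, merge the two in-rows. For the out-rows, expand (4) using $\langle x\otimes y,x'\otimes y'\rangle=\langle x,x'\rangle\langle y,y'\rangle$. This leaves $\mathcal O(1)$ inner products among $x_g^{ij}$, $x_h^{ij}$ and $X^{ij}$. Each is either stored or computable in time $\mathcal O(n_g+n_h)$.

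For updates, name the tuples through a shared trie with balanced search trees at its nodes. By Theorem 1, inserting or deleting $g$ changes no value of any other host. Apart from $n$ and the data of $g$, only $\mathcal O(n_g)$ entries of the $X^{ij}$ change per round, and the stored norms are updated with them. □

### Proof of Lemma 1

Only finitely many of the partitions are distinct. Let $z_1,\dots,z_N$ be the sample and $Y=\max_r\|\widehat\pi_r-\pi_r\|_2$. With independent uniform signs $\xi_1,\dots,\xi_N$, symmetrization gives
$$\mathbb EY\le\frac2N\,\mathbb E\max_r\sqrt{W_r},\qquad W_r=\sum_{A\in\mathcal P_r}\Big(\sum_{i:z_i\in A}\xi_i\Big)^2 .$$

Condition on the sample. Let $\mathcal G_r$ be the $\sigma$-field generated by the products $\xi_i\xi_j$ for which $z_i$ and $z_j$ lie in the same cell of $\mathcal P_r$. These $\sigma$-fields decrease with $r$.

If $z_i$ and $z_j$ lie in different cells, flipping all signs in the cell of $z_i$ preserves the generators and negates $\xi_i\xi_j$. Hence $\mathbb E[\xi_i\xi_j\mid\mathcal G_r]=0$ for such $i,j$, and
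$$W_r=\mathbb E\Big[\big(\textstyle\sum_i\xi_i\big)^2\ \Big|\ \mathcal G_r\Big].$$
Read backwards, $(W_r)$ is a nonnegative martingale with mean $N$. Doob's maximal inequality gives $\mathbb P(\max_rW_r\ge y^2)\le N/y^2$. Therefore
$$\mathbb E\max_r\sqrt{W_r}\le\int_0^\infty\min\{1,N/y^2\}\,dy=2\sqrt N,$$
and $\mathbb EY\le4/\sqrt N$.

Changing one sample point changes $Y$ by at most $\sqrt2/N$. McDiarmid's inequality [8] then gives $\mathbb P(Y>\mathbb EY+y)\le e^{-Ny^2}$, which proves the lemma. □

### Proof of Theorem 3

For each $i\in\{0,\dots,f\}$, the partitions of the nodes by $a_r^i$ become finer as $r$ grows, and they refine the layers. Let $\Delta^{ji}$ be the error in the estimate of $X^{ji}$. Apply Lemma 1 to each of these $f+1$ sequences with $\delta=(1-\nu)/(f+1)$. With probability at least $\nu$, for all rounds and all such $i$,
$$\sum_j\|\Delta^{ji}\|_2^2\le(n\varepsilon/2)^2 .$$

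Assume this event, and fix $g$ and $r$. The in-row is exact. By (4), the error in the out-row is
$$n^{-2}\Big[\bigoplus_{i,j}x_g^{ij}\otimes\Delta^{ji}+\bigoplus_{i,j}\Delta^{ij}\otimes x_g^{ji}\Big].$$
The two direct sums have the same norm. Moreover $\|x_g^{ij}\|_2\le|L_i\cap V_g|$, which is zero for the hub layers. The norm of the error is thus at most
$$\frac2{n^2}\Big(\sum_{i=0}^f|L_i\cap V_g|^2\sum_j\|\Delta^{ji}\|_2^2\Big)^{1/2}\le\varepsilon\,\frac{n_g}n .$$

The time bounds follow by processing only the sampled and queried hosts, using the shared trie from the proof of Theorem 2. □

### Proof of Corollary 1

Partition the pairs by their color at round $r$, by whether they are internal, and by the host (if any) of their first end. Define a second partition using the second end instead. By Lemma 1, with probability at least $\nu$, both histograms have error at most $\varepsilon/2$ at every round. Each $\psi_r(g)$ is the sum of a subvector of the first histogram and a subvector of the second. □

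### Proof of Proposition 2

Let each host be a single flow. Label its nodes by their layers, and give its last node an additional mark $A$ or $B$.

For item 1, let $g$ have mark $B$, and let $K$ hosts have mark $A$. By Theorem 1, exactly one color in $\psi_r^{out}(g)$ can have its first end in $L_0$ and its second end marked $A$. Its entry is $K/n^2$. So (5) determines $K$ within $\varepsilon(f+1)n=\mathcal O(\varepsilon|\mathcal S|)$. Estimating the mean of a sufficiently long Boolean sequence within a small $\eta$, with small failure probability $\delta$, requires $\Omega(\eta^{-2}\log(1/\delta))$ queries [4]. Item 1 follows.

For item 2, give all hosts the same mark. Each fingerprint has an entry of at least $(|\mathcal S|-1)/n^2$, which exceeds $\varepsilon n_g/n$ for small $\varepsilon$. Every host must therefore be met by a sampled pair, and a pair meets at most two hosts. □

### Proof of Theorem 4

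*Construction.* Discard isolated vertices. Build an undirected graph $H$ with an edge $z^-z^+$ for each vertex $z$, and an edge $y^+z^-$ for each arc $(y,z)$. Edges coming from arcs between $U_k$ and $U_1$ have sign $1$, and all others have sign $0$. The sign of a walk is the sum of its edge signs modulo $2$.

The graph $H$ maps homomorphically to a cycle of length $2k$, and the edges of sign $1$ are exactly those over one edge of this cycle. A closed walk of sign $1$ therefore has odd winding number. Consequently:

$(*)$ *$H$ has a closed walk of sign $1$ and length at most $2k$ if and only if the digraph has a directed $k$-cycle.*

For $c\in\{0,1\}$, the host $g_c$ has *core* nodes $(z,e)$ with $z\in V(H)$ and $e\in\mathbb Z_2$. The two nodes over $z$ form a *fiber* and both have label $z$. Fibers over nodes $z^-$ lie in layer $2$, and fibers over nodes $z^+$ lie in layer $3$. Each edge $yz$ of $H$ gives the edges between $(y,e)$ and $(z,e+c\cdot\mathrm{sign}(yz))$.

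Add nodes $o_0,o_1,o_3,o_4$, indexed by their layers, as follows:

- $o_1$ is adjacent to $o_0$ and to all core nodes of layer $2$;
- $o_4$ is adjacent to all core nodes of layer $3$;
- $o_3$ is adjacent to all core nodes of layer $2$, and to $\Lambda$ new *leaves* in layer $4$.

Each $o_i$ has its own label and the leaves share one label. Both hosts use the same labels. Take $\Lambda=100(q+1)$, where $q$ is the number of non-leaf nodes of a host.

Every edge lies on a flow, and each host has $\mathcal O(m)$ nodes and edges. The merge graph is bipartite and $\rho\le2$, so slices in a layer adjacent to that of $u$ consist of neighbors of $u$. Apart from singletons, there are only $\mathcal O(1)$ other distinct slices. Thus $m_{g_c}^*=\mathcal O(m)$ and $T=\mathcal O(m^2)$.

By symmetry, all pairs of distinct leaves of $g_c$ have the same color $\sigma_c$ at round $\theta$. We show that $\sigma_0\neq\sigma_1$ exactly when there is a $k$-cycle.

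*Case 1: there is a $k$-cycle.* It gives a cycle of length $2k$ and sign $1$ in $H$. Since $k$ is even, we can choose antipodal nodes $y^-,z^-$ on it. They are joined by two paths of length $k$ with different signs. In $g_0$, both paths lift to walks from $(y^-,0)$ to $(z^-,0)$. In $g_1$, no pair is joined by lifts of both.

For a walk $z_0,\dots,z_j$ in $H$, the color $C_{j-1}(u,v)$ determines whether some walk from $u$ to $v$ has these labels. This is clear for $j=1$. The induction step follows from (2): if $u$ has label $z_0$, then any node of $B(u)$ with label $z_1$ is at odd distance from $u$, hence adjacent to it. So no internal pair of $g_1$ has the color $C_{k-1}((y^-,0),(z^-,0))$ found in $g_0$.

Suppose $\sigma_0=\sigma_1$. By (2), if two pairs have equal colors at round $r$, any move of one end within its ball can be matched in the other pair so that the colors agree at round $r-1$. Starting from a leaf pair of $g_0$, move to $((y^-,0),(z^-,0))$ using $2/\rho$ moves per end. The matching moves from a leaf pair of $g_1$ end at two core nodes within distance two of those leaves. These nodes lie in $g_1$, and their pair has the same color at round $k-1$. This is a contradiction.

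*Case 2: there is no $k$-cycle.* Let $\varphi$ exchange corresponding nodes of $g_0$ and $g_1$ and fix the hubs. The *partner* of a non-core node $u$ is $\varphi(u)$. The partners of a core node $u$ are the two nodes $u'$ in the fiber of $\varphi(u)$, and the *offset* $e(u,u')$ is the sum of the bits of $u$ and $u'$.

Call $(u,v)$ and $(u',v')$ *$r$-matched* if both of the following hold:

- $u'$ and $v'$ are partners of $u$ and $v$;
- if $u,v$ are core nodes of the same host, then every walk in $H$ of length at most $r+1$ between their labels has sign $e(u,u')+e(v,v')$.

Let $h(u)=\lceil d(u,\text{core})/\rho\rceil$. We claim that $r$-matched pairs have equal colors $C_r$ whenever
$$r\le k-1+h(u)+h(v). \tag{6}$$

For $r=0$, the condition on walks of length $0$ and $1$ preserves equality and adjacency between core nodes of one host. For other pairs, the bits are irrelevant.

Let $r\ge1$. The pairs are also $(r-1)$-matched, so their colors $C_{r-1}$ agree. For $w\in B(u)$ we have $h(w)\ge h(u)-1$, so $(w,v)$ satisfies (6) with $r-1$. By symmetry of the coordinates, it suffices to find a bijection $w\mapsto w'$ from $B(u)$ to $B(u')$ such that $(w,v)$ and $(w',v')$ are $(r-1)$-matched.

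Contract every fiber to a point. Paths in the contracted graph lift from any starting node, and $\varphi$ is an automorphism of that graph. So $B(u)$ and $B(u')$ meet corresponding fibers and contain corresponding non-core nodes. Map the non-core nodes by $\varphi$. A fiber that meets $B(u)$ is of one of two kinds, and the corresponding fiber for $u'$ is of the same kind.

- *It meets $B(u)$ in one node $w$.* This happens exactly when $u$ is a core node and either $w$ is its neighbor, or $\rho=1$ and $w=u$. Map $w$ to the corresponding node $w'$ of $B(u')$. Then $e(w,w')+e(u,u')$ is the sign of the step from $u$ to $w$. A walk of length at most $r$ from the label of $w$ extends to one of length at most $r+1$ from the label of $u$. So the new pairs are $(r-1)$-matched.
- *It is contained in $B(u)$.* We may map it with either offset. A constraint arises only if $v$ is a core node in the host of this fiber. Then $h(v)=0$ and $h(u)\le1$, so $r\le k$. By $(*)$, all walks of length at most $r$ between the two labels have the same sign, and we choose the offset accordingly.

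This proves the claim. Leaves have $h=2/\rho$, so (6) holds for leaf pairs at $r=\theta$. Hence $\sigma_0=\sigma_1$.

*The gap.* We have $n=2.02\Lambda$. In $\psi_\theta(g_c)$, the pairs of distinct leaves of $g_c$ have mass $\Lambda(\Lambda-1)/n^2\ge0.24$. The other internal pairs have mass at most $0.01$. The pairs involving a hub have mass at most $2/n\le0.01$. Pairs between $g_0$ and $g_1$ contribute identically to both fingerprints.

If $\sigma_0=\sigma_1$, the distance is therefore at most $0.04$. Otherwise two entries of the in-rows each differ by at least $0.23$, and the distance exceeds $0.3$.

*The consequence.* An estimate within $0.1$ separates the two cases. For fixed $k$, detecting a directed $k$-cycle reduces to a constant number of $k$-layered instances by random coloring [1], since a given cycle survives with probability at least $k^{-k}$. An odd $k$ is made even by splitting one class into two joined by a matching. So an estimation algorithm with time $\mathcal O(T^{1-\gamma})$ would detect $k$-cycles in time $\mathcal O(m^{2-2\gamma}+m)$ for every fixed $k$, contrary to the hypothesis. □
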